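# Stochastic Complexity of a Restricted Boltzmann Machine at an Arbitrary True Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aoyagi (2010) proved that a restricted Boltzmann machine with $M$ observable units and $N<M$ hidden units has learning coefficient $\lambda=MN/4$ when the true parameter is zero. We extend this result to arbitrary true parameters. If $\rho$ is the rank of the Fisher information matrix, then $\lambda$ differs from $(MN+\rho)/4$ by at most $5N^2/4$. For $M\ge 30N$ the difference is also at most $7N\rho/M$. No genericity is assumed, and both error bounds have the optimal order. If every nonzero hidden unit of the true machine has sufficiently many connections, then $\lambda=(MN+\rho)/4$ exactly and the pole is simple, even when hidden units coincide. The lower bounds come from the elementary divisors of a resolution map and a recursion over the faces of the cube.

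**Keywords:** Boltzmann machine, learning coefficient, Fisher information, resolution of singularities

## 1. Introduction

The leading term of the Bayesian stochastic complexity of a learning model is $\lambda\log n$, where $n$ is the sample size. In a regular model, the learning coefficient $\lambda$ is half the number of parameters. In a model with hidden units, it depends on the true parameter, and is usually found by resolving each singularity separately.

As an illustration, take a restricted Boltzmann machine with one hidden unit and $M\ge3$ observable units. With $b_i=\tanh a_i$, its Kullback function is locally comparable to $\sum_{i<k}(b_ib_k-b_i^*b_k^*)^2$. The coefficient $\lambda$ and the rank $\rho$ of the Fisher information are as follows.

| nonzero entries of $a^*$ | $\rho$ | $\lambda$ | $(M+\rho)/4-\lambda$ |
|---|---|---|---|
| none | $0$ | $M/4$ | $0$ |
| one or two | $M-1$ | $(M-1)/2$ | $1/4$ |
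| three or more | $M$ | $M/2$ | $0$ |

Thus $\rho$ determines $\lambda$ up to an error independent of $M$, and determines it exactly when the hidden unit has enough connections. We prove both statements for any number $N$ of hidden units.

Yamazaki and Watanabe (2005) gave upper bounds on $\lambda$ for this model. The closest earlier work is Aoyagi (2010), which treats $M\le3$, and $M>N$ with $a^*=0$. For a true parameter with $N_0$ nonzero columns and $M>N-N_0$, its Theorem 4 gives
$$\frac{M(N-N_0)}4\le\lambda\le\frac{M(N+N_0)}4. \tag{1}$$
These bounds leave the leading term in $M$ undetermined. Aoyagi (2013) identified an ideal governing the coefficient and continued its study. We have consulted only the abstract of that paper, so our comparisons are with the 2010 theorems.

In related work, Drton et al. (2025) computed the coefficients of factor analysis, the Gaussian analogue, at generic true covariances. Kurumadani (2024, 2026) obtained general upper bounds involving the Fisher rank, with equality under nondegeneracy assumptions. Our upper bound is of this familiar type. The main contribution is a matching lower bound that needs no such assumption.

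Section 2 recalls the Bayesian framework and Section 3 describes the model. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. Stochastic Complexity and Generalization Error in Bayesian Estimation

Let $p(x|a)$ be a model with true distribution $p(x|a^*)$, and put
$$K(a)=\sum_x p(x|a^*)\log\frac{p(x|a^*)}{p(x|a)} .$$
Priors $\psi$ are assumed to satisfy the standing conditions of Watanabe (2009). In particular, they are bounded and compactly supported. We also assume that $\psi$ is smooth and positive near $a^*$.

Let $-\lambda$ be the largest pole of $\int K(a)^z\psi(a)\,da$, and let $\theta$ be its order. The average stochastic complexity satisfies
$$F(n)=\lambda\log n-(\theta-1)\log\log n+O(1).$$
The generalization error $G(n)=F(n+1)-F(n)$ has leading term $\lambda/n$ whenever it has an asymptotic expansion. The same pair is characterized by
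$$\int_{K\le\varepsilon^2}\psi(a)\,da\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}\qquad(\varepsilon\to0). \tag{2}$$
See Watanabe (2009, Chapters 6 and 7). Here $\asymp$ means that the ratio stays between two positive constants.

As in Aoyagi (2010), we mainly consider the local pair obtained from a sufficiently small neighborhood of $a^*$. We write it as $(\lambda(a^*),\theta(a^*))$.

## 3. Restricted Boltzmann Machine

Let $M\ge2$, $N\ge1$ and $X=\{1,-1\}^M$. For $a\in\mathbb R^{M\times N}$ with columns $a_1,\dots,a_N$, the model is
$$p(x|a)\propto\sum_{y\in\{1,-1\}^N}\exp(x^tay)\propto\prod_{j=1}^N\cosh(a_j\cdot x).$$
Let $\mathcal F$ be the space of real functions on $X$ modulo constants, with any Euclidean norm. Define $f(a)\in\mathcal F$ by
$$f(a)(x)=\sum_j\log\cosh(a_j\cdot x)-\sum_j\log\cosh(a_j^*\cdot x).$$
For matrices $U,Z$ with columns $u_j,z_j$, its first and second derivatives are
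$$(J_aU)(x)=\sum_j(u_j\cdot x)\tanh(a_j\cdot x),\qquad
H_a(U,Z)(x)=\sum_j\frac{(u_j\cdot x)(z_j\cdot x)}{\cosh^2(a_j\cdot x)}. \tag{3}$$
We omit the subscript when $a=a^*$.

With expectation under the true distribution, $K=\log\mathbb E e^{f}-\mathbb Ef=\frac12\operatorname{Var}f+O(\|f\|^3)$. Hence $K\asymp\|f\|^2$ near $a^*$, and the Fisher information is the quadratic form $U\mapsto\operatorname{Var}(JU)$.

We attach the following data to $a^*$.

- $\rho=\operatorname{rank}J$ is the Fisher rank.
- $r$ is the dimension of the span of the functions $\tanh(a_j^*\cdot x)$ on $X$.
- $N_0$ is the number of nonzero columns, and $N_1=N-N_0$.
- $c_1,\dots,c_d$ are the distinct nonzero columns, taken up to sign.

Clearly $\rho\le Mr$ and $r\le d\le N_0$.

## 4. Main Results

The result to be extended is the following.

**Theorem 1 (Aoyagi, 2010, Theorem 3)** *If $M>N$, then $\lambda(0)=MN/4$. Moreover, $\theta(0)=1$ if $M>N+1$, and $\theta(0)=M$ if $M=N+1$.*

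Our first theorem applies to every true parameter.

**Theorem 2**

*(1) For all $M$, $N$ and $a^*$,*
$$\frac{MN+\rho}{4}-\frac{5N^2}4\le\lambda(a^*)\le\frac{MN+\rho}4 .$$

*(2) If $M\ge30N$, then for all $a^*$,*
$$\lambda(a^*)\ge\frac{MN+\rho}4-\frac{7N\rho}{M}\ge\frac{MN+\rho}4-7Nr .$$

*(3) Whenever $1\le r\le N<M$, some $a^*$ with this value of $r$ satisfies*
$$\lambda(a^*)\le\frac{MN+\rho}4-\frac{Nr}{24}.$$

By (3), the errors in (1) and (2) are optimal up to absolute constants. The error in (2) vanishes at $a^*=0$, where we recover the value $MN/4$. For $M\ge 30N$, the interval of width $MN_0/2$ in Eq. (1) is replaced by a subinterval of width at most $7NN_0$.

**Corollary 3**

*(1) If $M\ge30N$, then $\lambda(a^*)\ge MN/4+\rho/60$. In particular, the origin is the unique minimizer of $a^*\mapsto\lambda(a^*)$.*

*(2) For all $M$, $N$ and $a^*$,*
$$0\le\frac{M(N+r)}4-\lambda(a^*)\le\frac{5N^2+rd\,3^{d+1}}4 .$$

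Thus the coefficient per observable unit is $(N+r)/4$, up to a total error bounded in terms of $N$ alone.

Next we give exact values. Call a row *private* to $c_\alpha$ if $c_\alpha$ is the only one of $c_1,\dots,c_d$ that is nonzero in that row.

**Theorem 4** *Let $a^*\neq0$, and assume one of the following.*

*(i) Each $c_\alpha$ has at least $N_1+d\,3^{d+1}$ nonzero entries.*

*(ii) Each $c_\alpha$ has at least $N_1+10$ private rows.*

*(iii) $M\ge N_1+10d$, and $(c_1,\dots,c_d)$ lies outside a certain null set in $\mathbb R^{M\times d}$.*

*Then*
$$\lambda(a^*)=\frac{MN+\rho}4,\qquad\theta(a^*)=1 .$$
*In cases (ii) and (iii), $\rho=Md$.*

Each $c_\alpha$ may occur any number of times in $a^*$. Conditions (i) and (ii) place no restriction on the values of the nonzero weights. In case (i), $\rho$ can be smaller than $Md$. For example, let $e_i$ be the standard basis vectors and take the four columns $c\pm e_1$, $c\pm e_2$. Then $r\le3$, because $\tanh(c\cdot x+x_i)+\tanh(c\cdot x-x_i)$ does not depend on $i$.

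Under a stronger support condition, the prior need not be localized.

**Theorem 5** *Let $a^*\ne0$. Suppose that each of the vectors $c_\alpha$ and $c_\alpha\pm c_\beta$ $(\alpha\ne\beta)$ has at least $N^23^{N+3}$ nonzero entries. Then, for every prior as in Section 2,*
$$F(n)=\frac{M(N+d)}4\log n+O(1).$$

Theorem 2 is proved in Appendices A and B. The other statements are proved in Appendix C.

## 5. Conclusion

At every true parameter, the learning coefficient is determined by a matrix rank up to an error independent of the number of observable units. Each direction detected by the Fisher information contributes $1/2$. The remaining directions contribute $1/4$ each, apart from a total loss of at most $5N^2/4$.

We have not computed this loss at every parameter, and the bounds are mainly informative when $M$ exceeds a constant multiple of $N$. The numerical constants are not optimized. We do not claim that the exponential support thresholds in Theorem 4(i) and Theorem 5 are necessary.

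## Appendix A. Hironaka's Theorem and Elementary Divisors

In this appendix, $f\not\equiv0$ is any analytic map from a neighborhood of $a^*\in\mathbb R^D$ to a Euclidean space $\mathcal F$, with $f(a^*)=0$. Its first two derivatives are $J_a$ and $H_a$. We put $\rho=\operatorname{rank}J_{a^*}$, and let $\lambda$ be the local coefficient of $\|f\|^2$. We shrink the neighborhood so that $\operatorname{rank}J_a\ge\rho$ throughout.

By Hironaka's theorem, there is a proper analytic map $\pi$ such that, in local coordinates, $\|f\circ\pi\|^2$ and $\det\pi'$ are units times $\prod u_i^{2\kappa_i}$ and $\prod u_i^{h_i}$, respectively. The coefficient $\lambda$ is the least of the numbers $(h_i+1)/(2\kappa_i)$ (Watanabe, 2009, Theorem 2.3 and Chapter 6).

At a general point of a coordinate hyperplane attaining this minimum, we therefore have coordinates $(t,u_2,\dots,u_D)$ with
$$t^\kappa\mid f\circ\pi,\qquad\det\pi'=t^h\cdot\text{unit},\qquad\lambda=\frac{h+1}{2\kappa}. \tag{4}$$

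The next lemma turns (4) into linear algebra. It diagonalizes Jacobian matrices over a valuation ring, a standard device in the study of arc spaces (Denef and Loeser, 1999).

**Lemma 6** *There are a point $a$, an integer $s\ge\rho$, and subspaces $E\subset L\subset\mathbb R^D$ and $W\subset\mathcal F$ such that*

*(a) $\operatorname{codim}L=\dim W=s$;*

*(b) $H_a(E,L)\subset W$;*

*(c) $\dim\Pi W\le\max_b\operatorname{rank}(\Pi J_b)$ for every linear map $\Pi$ on $\mathcal F$;*

*(d) $4\lambda\ge D+s-\dim E$.*

(Proof) Consider the vector fields $t\partial_t,\partial_{u_2},\dots,\partial_{u_D}$. Any combination of them with analytic coefficients preserves divisibility by each power of $t$. Applying these fields to $\pi$ gives the columns of a matrix $P$ with $\det P=t^{h+1}\cdot\text{unit}$.

The ring of analytic germs, localized at the prime ideal $(t)$, is a discrete valuation ring. Over this ring, put both $P$ and $J_\pi$ into Smith normal form. The transforming matrices and their inverses have finitely many denominators, none divisible by $t$. Choose a nearby point $o\in\{t=0\}$ at which none vanishes, and set $a=\pi(o)$. Near $o$ we obtain the following.

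- There are analytic combinations $\xi_1,\dots,\xi_D$ of the above fields, and an analytic frame $U_1,\dots,U_D$ of $\mathbb R^D$, with
$$\xi_i\pi=t^{e_i}U_i,\qquad e_i\ge0,\qquad\sum_ie_i=h+1 .$$
- There is an analytic frame $Z_1,\dots,Z_D$ of $\mathbb R^D$ with $J_\pi Z_l=t^{s_l}G_l$ and $s_l\geq 0$. Here $s_l=\infty$ means $J_\pi Z_l=0$. The $G_l$ with $s_l<\infty$ form part of an analytic frame of $\mathcal F$.

For $0\le\tau<\kappa/2$, define
$$E_\tau=\operatorname{span}\{U_i(o):e_i\le\tau\},\quad L_\tau=\operatorname{span}\{Z_l(o):s_l>\tau\},\quad W_\tau=\operatorname{span}\{G_l(o):s_l\le\tau\},$$
and $s(\tau)=\dim W_\tau$. Property (a) holds, and $s(\tau)\ge\operatorname{rank}J_a\ge\rho$. For $t\ne0$, each $G_l$ with $s_l<\infty$ lies in the image of $J_\pi$. Lower semicontinuity of rank gives (c).

By (4), the vector $J_\pi U_i=t^{-e_i}\xi_i(f\circ\pi)$ is divisible by $t^{\kappa-e_i}$. Writing $U_i=\sum_l\mu_{il}Z_l$, we see that $t^{\kappa-e_i}$ divides $\mu_{il}t^{s_l}$. If $e_i<\kappa-\tau$ and $s_l\le\tau$, then $\mu_{il}(o)=0$. Thus $U_i(o)\in L_\tau$ whenever $e_i<\kappa-\tau$. It follows that
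$$E_\tau\subset L_\tau,\qquad\#\{i:e_i\ge\kappa-\tau\}\ge s(\tau). \tag{5}$$

To prove (b), let $e_i\le\tau<s_l$. The chain rule gives
$$t^{e_i}H_\pi(U_i,Z_l)=\xi_i(J_\pi Z_l)-J_\pi(\xi_iZ_l).$$
Expand both sides in the frame of $\mathcal F$. On the right, every coefficient is divisible by $t^{\lfloor\tau\rfloor+1}$, except possibly those of the $G_m$ with $s_m\le\tau$. Dividing by $t^{e_i}$ and evaluating at $o$ gives $H_a(U_i(o),Z_l(o))\in W_\tau$.

Finally, by (5),
$$h+1\ge\int_0^{\kappa/2}\big(\#\{i:e_i>\tau\}+\#\{i:e_i\ge\kappa-\tau\}\big)\,d\tau\ge\int_0^{\kappa/2}\big(D-\dim E_\tau+s(\tau)\big)\,d\tau .$$
Since $4\lambda=2(h+1)/\kappa$, some $\tau$ satisfies (d). Q.E.D.

For upper bounds we use the usual weighted volume estimate.

**Lemma 7** *If a subspace $E\subset\ker J$ satisfies $H(E,\ker J)\subset\operatorname{Im}J$, then*
$$\lambda\le\frac{D+\rho}4-\frac{\dim E}{12}.$$

(Proof) Let $v$ be the orthogonal projection of $f(a)$ to $\operatorname{Im}J$, and let $u$ be that of $a-a^*$ to $\ker J$. Then $(v,u)$ are local coordinates. On $\{v=0\}$ we have $a-a^*=u+O(\|u\|^2)$. Hence on this set $f$ is the projection of $\frac12H(u,u)$ to $(\operatorname{Im}J)^\perp$, plus $O(\|u\|^3)$.

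Write $u=u'+u''$ with $u'\in E$ and $u''\perp E$. The hypothesis gives
$$\|f\|=O(\|v\|+\|u''\|^2+\|u\|^3).$$
So $\|f\|=O(\varepsilon)$ when $\|v\|\le\varepsilon$, $\|u''\|\le\varepsilon^{1/2}$ and $\|u'\|\le\varepsilon^{1/3}$. This region has volume comparable to $\varepsilon^{(D+\rho)/2-(\dim E)/6}$. Now use (2). Q.E.D.

## Appendix B. Recursion over Faces

We return to the Boltzmann machine and take $a,s,E,L,W$ from Lemma 6. The task is to bound $\dim E$. Like the blowing up process of Aoyagi (2010), our recursion removes one hidden direction at a time, but it acts only on linear spaces.

Regard a matrix $U$ as the function $U(x)=U^tx$ from $X$ to $\mathbb R^N$. By (3),
$$H_a(U,Z)(x)=\langle U(x),Z(x)\rangle_x ,$$
where $\langle\cdot,\cdot\rangle_x$ is a positive definite inner product on $\mathbb R^N$.

A *face* of $X$ is obtained by fixing some coordinates, and its dimension is the number of free coordinates. For a face $Y$, let $w(Y)$ be the dimension of the restriction of $W$ to $Y$, modulo constants. If $Y$ has dimension $m$, its linear span has dimension at most $m+1$. Thus $f(b)|_Y$ depends on at most $N(m+1)$ linear functions of $b$. Lemma 6(c) gives
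$$w(Y)\le N(m+1). \tag{6}$$

We shall construct descending chains of faces $Y_m$ with free coordinates $1,\dots,m$. Put
$$Y_m^\pm=Y_m\cap\{x_m=\pm1\},\qquad\delta_m=w(Y_m)-w(Y_m^+).$$
The next face $Y_{m-1}$ is always one of the two halves $Y_m^\pm$. Along the chain we keep a current subspace $E'\subset E$, which may shrink. The *loss* in an operation is the decrease in the dimension of the restriction of $E'$ to the current face. We use three observations.

**Vanishing.** If $U$ vanishes on one half of $Y_m$, then its rows $1,\dots,m-1$ are zero. On the other half it is constant, equal to $\pm2$ times row $m$.

**Cutting.** Suppose that $Z\in L$ vanishes on $Y_m^+$ and equals $v$ on $Y_m^-$. Then $E'$ has a subspace of codimension at most $\delta_m$ on which
$$\langle U(x),v\rangle_x=0\quad\text{for all }x\in Y_m^- . \tag{7}$$
Indeed, $H_a(U,Z)$ belongs to $W$ and vanishes on $Y_m^+$. Its class on $Y_m$ therefore lies in a space of dimension $\delta_m$. If this class is zero, then the function is constant on $Y_m$, and hence zero there.

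**Ordering.** Given the initial subspace, let $k_m$ be the increase in the dimension of its projection when row $m$ is added to rows $1,\dots,m-1$. Number the free coordinates greedily, always choosing the largest increase. Then
$$N\ge k_1\ge k_2\ge\cdots .$$
The sum of the $k_m$ is at most the dimension of the initial restriction. By the first observation, passing from $Y_m$ to either half loses at most $k_m$, for any subspace of the initial one.

**Lemma 8** *Let $Y$ be a face and $0\le p\le N$ an integer. Suppose that $E'\subset E$ satisfies $\dim\{U(x):U\in E'\}\le p$ for every $x\in Y$. Then $\dim E'|_Y\le5Np$.*

(Proof) We may assume $p\ge1$. Put $k=\dim E'|_Y$ and order the free coordinates as above. Descend from $Y$ to a single point, keeping a bound $i$ on the pointwise dimensions of $E'$ on the current face. Initially $i=p$. At $Y_m$, use the first applicable rule.

(a) If every member of $E'$ that vanishes on $Y_m^+$ also vanishes on $Y_m$, pass to $Y_m^+$. Nothing is lost.

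(b) If $\delta_m\ge2N$, pass to $Y_m^+$. The loss is at most $k_m$.

(c) Otherwise choose $Z\in E'$ that vanishes on $Y_m^+$ and equals $v\ne0$ on $Y_m^-$. Cut $E'$ as in (7), and pass to $Y_m^-$.

In (c), cutting loses at most $2N-1$. Passing to $Y_m^-$ loses at most $i$, since a matrix vanishing there is determined on $Y_m$ by its value at one point of $Y_m^+$. At each $x\in Y_m^-$, the old space of values contains $v$, while the new one is orthogonal to $v$. By positive definiteness, we may replace $i$ by $i-1$.

The losses from (c), together with the dimension remaining at the final point, are therefore at most $\sum_{i=1}^p(2N-1+i)$.

Suppose that (b) is used at the indices $m_1<m_2<\cdots$. The function $w$ never increases along the chain. By (6),
$$2Nj\le w(Y_{m_j})\le N(m_j+1),$$
so $m_j\ge2j-1$. The losses from (b) are thus at most $k_1+k_3+\cdots\le(k+N)/2$. Altogether,
$$k\le\frac{k+N}2+\sum_{i=1}^p(2N-1+i).$$
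Hence $k\le4Np+N+p^2-p\le5Np$, where the last step uses $(p-1)(N-p)\ge0$. Q.E.D.

When $s$ is small, the larger space $L$ allows us to reduce $p$ cheaply before applying Lemma 8.

**Lemma 9** *If $M\ge30N$, then $\dim E\le28Ns/M$.*

(Proof) Put $k=\dim E$ and $\sigma=s/M$, and order all $M$ coordinates greedily for $E$. Start with $E'=E$ and $Y_{M-1}=\{x_M=1\}$. Restriction of matrices to this face is injective.

For a face $Y$ of dimension $m\le M-1$, put
$$\chi(Y)=N(m+1)-\dim L|_Y\ge0 .$$
Initially $\chi=s$ and $w\le s$. Let $V_m\subset\mathbb R^N$ be the space of values on $Y_m^-$ of the members of $L$ that vanish on $Y_m^+$. Then
$$\chi(Y_m)-\chi(Y_m^+)=N-\dim V_m\ge0 .$$
The same reasoning applies to $Y_m^-$, so $\chi$ never increases along the chain.

We maintain linearly independent vectors $v_1,\dots,v_\nu$ such that $\langle U(x),v_j\rangle_x=0$ for every $j$, every $U\in E'$ and every $x$ in the current face. Initially $\nu=0$. While $N-\nu>2\sigma$, use the first applicable rule.

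(a) If $V_m\subset\operatorname{span}(v_1,\dots,v_\nu)$, pass to $Y_m^+$.

(b) If $\delta_m>6\sigma$, pass to $Y_m^+$.

(c) Otherwise choose $v_{\nu+1}\in V_m$ outside that span. Cut $E'$ as in (7), pass to $Y_m^-$, and increase $\nu$ by one.

Rule (a) loses nothing. Indeed, if $U\in E'\subset L$ vanishes on $Y_m^+$, then its value on $Y_m^-$ lies in the span of the $v_j$ and is also orthogonal to that span.

Each use of (a) lowers $\chi$ by at least $N-\nu>2\sigma$. Each use of (b) lowers $w$ by more than $6\sigma$. The three rules are therefore used at most $M/2$, $M/6$ and $N$ times, respectively. (If $s=0$, only (c) occurs.) So the process stops with $N-\nu\le2\sigma$, at a face of dimension
$$m_0\ge M-1-\frac{2M}3-N\ge\frac{4M}{15}.$$

There are at most $M/6+N\le M/5$ passages of types (b) and (c). Let $\Sigma$ be the sum of the corresponding $k_m$. Each term is at most $k_{m_0}$, so
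$$k\ge m_0k_{m_0}+\Sigma\ge\tfrac43\Sigma+\Sigma .$$
These passages therefore lose at most $3k/7$. The cuts lose at most $6N\sigma$. By Lemma 8 with $p=N-\nu$, the dimension remaining on the final face is at most $10N\sigma$. Thus $k\le3k/7+16N\sigma$, which gives $k\le28N\sigma$. Q.E.D.

**Proof of Theorem 2**

The upper bound in (1) is Lemma 7 applied to the zero subspace. Lemma 8 with $Y=X$ and $p=N$ gives $\dim E\le5N^2$, and Lemma 6(d) gives the lower bound.

For (2), Lemmas 6 and 9 give
$$4\lambda\ge MN+s\Big(1-\frac{28N}M\Big)\ge MN+\rho\Big(1-\frac{28N}M\Big).$$
The second inequality in (2) follows from $\rho\le Mr$.

For (3), let $a_j^*$ be the $j$th standard basis vector for $j\le r$, and zero for $j>r$. The functions $\tanh(a_j^*\cdot x)$ have the same span as $x_1,\dots,x_r$. The space $\operatorname{Im}J$ is spanned by the $x_ix_j$ with $j\le r$ and $i\ne j$.

Let $E$ consist of the matrices in $\ker J$ supported on the first $r$ rows. Then
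$$\dim E=Nr-\binom r2\ge\frac{Nr}2 .$$
All denominators in (3) are constant on $X$, so $H(E,\mathbb R^{M\times N})\subset\operatorname{Im}J$. Lemma 7 completes the proof. Q.E.D.

## Appendix C. Exact Values

We first extend identities from the cube to a continuous variable, and then compare poles. The use of disjoint blocks of observable units follows Allman, Matias, and Rhodes (2009). Comparing poles is a classical method for identifying neural networks (Fefferman, 1994).

### C.1 Extending Identities

Let $T\subset\{1,\dots,M\}$, and let $\mathbb R^T$ denote the vectors supported on $T$. Call a function on $X$ *$T$-quadratic* if it has degree at most two in $x_T$ for every choice of the other coordinates.

We say that $T$ is *admissible* for a finite set $C\subset\mathbb R^M$ if, for all $T$-quadratic functions $P_c$,
$$\sum_{c\in C}P_c(x)e^{c\cdot x}=0\ \text{ on }X\quad\Longrightarrow\quad\sum_{c\in C}P_c(x)e^{c\cdot(x+z)}=0\ \text{ on }X\times\mathbb R^T .$$

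**Lemma 10**

*(1) Every set $T_0$ of rows contains an admissible $T$ with $|T_0\setminus T|\le3|C|\dim\operatorname{span}C$.*

*(2) Suppose that $T$ contains five disjoint blocks $B$, on each of which the $|C|$ functions $e^{c_B\cdot x_B}$ are linearly independent. Then $T$ is admissible.*

(Proof) For (1), start with $T=T_0$. While the span of the restrictions $c_T$ contains a nonzero vector with at most $3|C|$ nonzero entries, delete its support from $T$. Each deletion lowers the dimension of the span, which gives the stated bound. At the end, distinct restrictions differ in more than $3|C|$ coordinates.

In both cases, fix the coordinates outside $T$ and collect the terms with the same restriction $\gamma=c_T$. The identity becomes
$$\sum_\gamma\tilde P_\gamma(x_T)e^{\gamma\cdot x_T}=0,$$
where each $\tilde P_\gamma$ is multilinear of degree at most two. It suffices to show that every $\tilde P_\gamma$ is zero. Suppose that one is not, and fix a monomial of highest degree in it.

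In case (1), choose for each $\gamma'\ne\gamma$ three coordinates where $\gamma'$ and $\gamma$ differ. All these coordinates can be chosen distinct and outside the fixed monomial. On each such coordinate $i$, apply a linear functional that sends $e^{\gamma_ix_i}$ to $1$ and $e^{\gamma'_ix_i}$ to $0$.

In case (2), choose three blocks that avoid the monomial. On each, apply a functional that sends the exponential of $\gamma$ to $1$ and all the others to $0$.

A monomial of degree at most two misses one of any three disjoint sets. Hence all terms with $\gamma'\ne\gamma$ are annihilated. What remains is an exponential times a multilinear polynomial in the unused variables. The fixed monomial keeps its coefficient, because no other monomial of $\tilde P_\gamma$ contains it. This is a contradiction. Q.E.D.

From now on, put
$$C=\Big\{2\sum_\alpha y_\alpha c_\alpha:y\in\{0,1,-1\}^d\Big\}.$$
For this set, Lemma 10(1) deletes at most $d\,3^{d+1}$ rows.

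**Lemma 11** *Let $T$ be admissible for $C$, and let $g,\ell_\alpha,Q_\alpha$ be $T$-quadratic. Suppose that*
$$g(x)+\sum_\alpha\Big(\ell_\alpha(x)\tanh(c_\alpha\cdot(x+z))+\frac{Q_\alpha(x)}{\cosh^2(c_\alpha\cdot(x+z))}\Big)=0 \tag{8}$$
*for $z=0$ and all $x\in X$.*

*(1) Equation (8) holds for all $z\in\mathbb R^T$.*

*(2) If every $Q_\alpha\ge0$ and every $c_\alpha$ has nonzero restriction to $T$, then $g=0$ and every $Q_\alpha=0$.*

*(3) If, in addition, these restrictions are distinct up to sign, then every $\ell_\alpha=0$.*

(Proof) For (1), clear denominators and use admissibility.

For (2), fix $x$ and put $z=\omega z_0$, where $z_0\in\mathbb R^T$ is chosen so that every $\gamma_\alpha=c_\alpha\cdot z_0$ is nonzero. Then (8) is an identity of meromorphic functions of $\omega$. At a zero $\omega_0$ of the $\alpha$th denominator, the $\alpha$th summand contributes $-Q_\alpha(x)/\gamma_\alpha^2$ to the coefficient of $(\omega-\omega_0)^{-2}$. These contributions have the same sign and cannot cancel. Hence every $Q_\alpha(x)=0$. Adding the limits as $\omega\to+\infty$ and $\omega\to-\infty$ now gives $g(x)=0$.

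For (3), choose $z_0$ so that the $|\gamma_\alpha|$ are also distinct. Among the terms with $\ell_\alpha(x)\ne0$, the one with the largest $|\gamma_\alpha|$ would have a pole closer to the real axis than any pole of the others. This is impossible. Q.E.D.

**Proof of Corollary 3**

The inequality in (1) follows from Theorem 2(2). If $a_j^*\ne0$, the functions $x_1\tanh(a_j^*\cdot x)$ and $x_2\tanh(a_j^*\cdot x)$ cannot both be constant. Thus $\rho>0$ whenever $a^*\ne0$.

For (2), choose an admissible $T$ with $|T|\ge M-d\,3^{d+1}$, and let $U\in\ker J$. By Lemma 11(1), the expression
$$\sum_j(u_j\cdot x)\tanh(a_j^*\cdot x')$$
has the same value for all $x,x'\in X$ that agree outside $T$. Changing the sign of $x_i$ for $i\in T$, with $x'$ fixed, gives
$$\sum_ju_{ij}\tanh(a_j^*\cdot x')=0\quad\text{for all }x'\in X .$$
So each row of $U$ indexed by $T$ lies in a fixed space of dimension $N-r$. Therefore $|T|r\le\rho\le Mr$, and Theorem 2(1) applies. Q.E.D.

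### C.2 Redundant Hidden Units

For $B\in\mathbb R^{M\times N_1}$, let $f_0(B)\in\mathcal F$ be the class of $\Phi(B^tx)$, where $\Phi(z)=\sum_j\log\cosh z_j$.

**Lemma 12** *Uniformly for bounded $B$, all but the $N_1$ longest rows of $B$ have length $O(\|f_0(B)\|^{1/2})$.*

(Proof) Any $N_1+1$ rows $\beta_i$ satisfy a relation $\sum\mu_i\beta_i=0$ with $\max|\mu_i|=|\mu_{i_0}|=1$. Put $\mu_i=0$ on the other rows, and choose $x\in X$ with $x_i\mu_i\ge0$ for all $i$. Let $x'$ be a random point of $X$ with independent coordinates and mean $x-\mu$.

The vector $B^tx'$ has mean $B^tx$. Its total variance is at least $\|\beta_{i_0}\|^2$, since $x'_{i_0}$ has mean zero. As $\Phi$ is uniformly convex on bounded sets,
$$\mathbb E\,\Phi(B^tx')-\Phi(B^tx)\ge\text{const}\cdot\|\beta_{i_0}\|^2 .$$
The left side is $O(\|f_0(B)\|)$. Apply this to the $N_1+1$ longest rows. Q.E.D.

**Proof of Theorem 4**

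*Step 1.* We show that, for every set $R$ of $N_1$ rows, there is an admissible $T$ disjoint from $R$ on which every $c_\alpha$ has nonzero restriction. In case (i), this follows from Lemma 10(1).

In case (ii), let $T$ be the complement of $R$. It contains five disjoint blocks, each consisting of two private rows for each $\alpha$. If $u,v\ne0$, then $ux_1+vx_2$ takes at least three values. The three functions $e^{2y(ux_1+vx_2)}$, $y=0,\pm1$, are therefore linearly independent. Taking tensor products over $\alpha$ verifies the hypothesis of Lemma 10(2).

The same example shows that independence of the $3^d$ exponentials on a given block of $2d$ rows fails only on a proper analytic subset of $\mathbb R^{M\times d}$. The union of these subsets over all blocks is the null set in (iii). Outside it, the complement of $R$ is again admissible.

In cases (ii) and (iii), independence also shows that the restrictions of the $c_\alpha$ are nonzero and distinct up to sign. By Lemma 11(3), the $Md$ functions $x_i\tanh(c_\alpha\cdot x)$ are independent modulo constants. Hence $\rho=Md$.

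*Step 2.* Write $U$ for the displacement of the $N_0$ nonzero columns, and $B$ for the remaining columns. Then
$$f(a)=JU+\tfrac12H(U,U)+O(\|U\|^3)+f_0(B).$$
We claim that, near $a^*$,
$$\|f(a)\|\asymp\|JU\|+\|U\|^2+\|f_0(B)\|. \tag{9}$$

Only the lower bound needs proof. Denote the right side by $\varepsilon$, and suppose that $\|f\|/\varepsilon\to0$ along a sequence tending to $a^*$. Passing to a subsequence, we may assume that the $N_1$ longest rows of $B$ form a fixed set $R$, and that
$$JU/\varepsilon\to JZ,\qquad U/\sqrt\varepsilon\to\bar U,\qquad f_0(B)/\varepsilon\to g$$
for some $Z$, $\bar U$ and $g$. These limits satisfy
$$JZ+\tfrac12H(\bar U,\bar U)+g=0,\qquad\|JZ\|+\|\bar U\|^2+\|g\|=1 . \tag{10}$$

By Lemma 12, the rows of $B$ outside $R$ are $O(\sqrt\varepsilon)$. Taylor expansion in these rows shows that $f_0(B)$ is within $O(\varepsilon^{3/2})$ of a function of degree at most two in the coordinates outside $R$. Such functions form a closed linear space. Thus $g$ is $T$-quadratic for the set $T$ of Step 1.

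After adjusting $g$ by a constant, the first equation in (10) has the form (8) at $z=0$, with linear functions $\ell_\alpha$ and
$$Q_\alpha(x)=\frac12\sum_{j:\,a_j^*=\pm c_\alpha}(\bar u_j\cdot x)^2 .$$
Lemma 11(2) gives $g=0$ and $\bar U=0$. Then $JZ=0$, contradicting (10). This proves (9).

*Step 3.* The set $\{U:\|JU\|+\|U\|^2\le\varepsilon\}$ has volume comparable to $\varepsilon^{\rho+(MN_0-\rho)/2}$. Each hypothesis implies $M>N_1+1$. By Theorem 1, the set $\{B:\|f_0(B)\|\le\varepsilon\}$ near zero has volume comparable to $\varepsilon^{MN_1/2}$. This factor is absent if $N_1=0$.

By (9), the local volume in (2) is comparable to $\varepsilon^{(MN+\rho)/2}$. This gives both $\lambda$ and $\theta$. Q.E.D.

### C.3 The Whole Parameter Space

**Proof of Theorem 5**

Let $b$ be any parameter with $K(b)=0$. Apply Lemma 10(1) to the set of vectors $by$ and $a^*y$, $y\in\{1,-1\}^N$. We obtain a set $T$, omitting at most $12N2^N$ rows, such that
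$$\prod_j\cosh(b_j\cdot(x+z))=\text{const}\cdot\prod_j\cosh(a_j^*\cdot(x+z))\quad\text{on }X\times\mathbb R^T. \tag{11}$$

Choose $T'\subset T$ admissible for $C$ by deleting at most $N3^{N+1}$ further rows. Fewer than $N^23^{N+3}$ rows have been deleted in total. The $c_\alpha$ therefore remain nonzero and distinct up to sign on $T'$, and hence on $T$. Lemma 11(3) gives $\rho=Md$. By Theorem 4(i), the local pair at $a^*$ is $(M(N+d)/4,1)$.

A product of factors $\cosh(\beta_j+\gamma_j\omega)$, with $\beta_j$ real and $\gamma_j>0$, determines the multiset of pairs $(\beta_j,\gamma_j)$ through its zeros. Indeed, the zeros nearest the real axis identify the factors with the largest $\gamma_j$, and we may cancel these and repeat.

Apply this to (11) along a line $z=\omega z_0$, where $z_0$ separates the distinct restrictions to $T$ of the vectors $0,\pm b_j,\pm a_j^*$. For each $x$, the nonconstant affine functions of $z$ in the two products then agree up to sign, with multiplicities.

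If $b_j$ has nonzero restriction to $T$, it therefore agrees there with a unique vector $\pm c_\alpha$. Comparing constant terms gives $b_j\cdot x=\pm c_\alpha\cdot x$ for every $x$, with the same sign. So $b_j=\pm c_\alpha$. Thus $N_0$ columns of $b$ reproduce the nonzero columns of $a^*$ up to order and sign, and the others vanish on $T$.

If these other columns are all zero, then $b$ has the same local pair as $a^*$ by symmetry.

Otherwise one of them gives a nonzero function $\tanh(b_j\cdot x)$ that does not depend on $x_{T'}$. By Lemma 11, this function and the $d$ functions $\tanh(c_\alpha\cdot x)$ are linearly independent. The value of $r$ at $b$ is then at least $d+1$. Since $M\ge N^23^{N+3}$, Corollary 3(2) gives
$$\lambda(b)\ge\frac{M(N+d+1)}4-\frac{5N^2+N^23^{N+1}}4>\frac{M(N+d)}4 .$$

Cover the compact set $\{K=0\}\cap\operatorname{supp}\psi$ by finitely many small neighborhoods. The integral in (2) is comparable to $\varepsilon^{M(N+d)/2}$, which proves the theorem. Q.E.D.

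## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

M. Aoyagi. Stochastic complexity and generalization error of a restricted Boltzmann machine in Bayesian estimation. *Journal of Machine Learning Research*, 11, 2010.

M. Aoyagi. Learning coefficient in Bayesian estimation of restricted Boltzmann machine. *Journal of Algebraic Statistics*, 4(1), 2013.

J. Denef and F. Loeser. Germs of arcs on singular algebraic varieties and motivic integration. *Inventiones Mathematicae*, 135:201–232, 1999.

M. Drton, E. Gross, D. Kosta, A. Leykin, A. McCormack, S. Sullivant, and D. Windisch. Singular learning theory for factor analysis. arXiv:2511.15419, 2025.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

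Y. Kurumadani. Learning coefficients in semi-regular models. arXiv:2406.02646, 2024.

Y. Kurumadani. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785, 2026.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

K. Yamazaki and S. Watanabe. Singularities in complete bipartite graph-type Boltzmann machines and upper bounds of stochastic complexities. *IEEE Transactions on Neural Networks*, 16(2):312–324, 2005.
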